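# Uncoupled Computation of Distances Between Approximate Covariance Operators and the Exponent of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract**—The approximate Log-Hilbert-Schmidt (Log-HS) distance between $D\times D$ covariance operators scales to large datasets because it is *uncoupled*: once each operator has been processed by itself, a pair can be compared in $O(D^2)$ operations. This paper asks whether any separate preprocessing, however expensive, does the same for the affine-invariant distance. We prove that cost $D^{2+o(1)}$ per pair is achievable if and only if the exponent $\omega$ of matrix multiplication equals $2$. If $D^{2+o(1)}$ numbers are stored per operator, the optimal cost is $D^{\omega+o(1)}$, so preprocessing does not lower the exponent. The same holds for every analytic divergence $\operatorname{tr}\varphi(A^{-1}B)$, except when $\varphi$ is a linear combination of $1$, $x$, $1/x$ and $\log x$. For the affine-invariant distance, both conclusions persist for randomized algebraic algorithms that only approximate it within a constant factor, provided that their operation counts do not depend on the regularization parameter.

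## 1 INTRODUCTION

In the framework of Minh, San Biagio, Bazzani and Murino [16], an image is represented by the covariance matrix of $D$ Fourier features, which approximates an infinite-dimensional covariance operator. A kernel classifier for $N$ images then needs about $N^2$ distances between such matrices, so the work per pair matters most.

One reason given in [16, Sec. 3.3] for preferring the Log-HS distance [17] to the affine-invariant distance used in [12] is the following. In $\|\log A-\log B\|_F$ the matrices are uncoupled, and one spectral decomposition per image suffices. In $\|\log(A^{-1/2}BA^{-1/2})\|_F$ they are coupled, and the formula calls for one decomposition per pair.

However, a coupled formula may describe an uncoupled quantity. The expression $\operatorname{tr}(A^{-1/2}BA^{-1/2})$ looks just as coupled, yet it is the Frobenius inner product of $A^{-1}$ and $B$. We therefore ask: *is the coupling a property of the affine-invariant distance itself, or only of its formula?*

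**Exact distances.** We allow each matrix to be replaced, free of charge, by any list of analytic functions of its entries. We show that a fast way to obtain the affine-invariant distance from two such lists yields a fast algorithm for matrix multiplication, with no preprocessing. The obstruction is the curvature term $\operatorname{tr}(XYXY)$ in the Taylor expansion of the squared distance between $e^X$ and $e^Y$.

**Approximate distances.** A classifier does not need exact distances. We show that the obstruction survives randomization and any constant approximation factor, if the algorithm is to work equally well for every regularization parameter, as the algorithm for the Log-HS distance does.

**Contributions of this work.** *First*, we prove a tradeoff between storage per image and cost per pair. It determines the optimal exponent for near-quadratic storage and, for unlimited storage, shows that uncoupling is equivalent to $\omega=2$. *Second*, we classify the invariant spectral divergences that escape this bound. *Third*, we extend the bound to constant-factor approximation. The main new step is a method for removing the stored numbers from an algorithm (Lemma 2).

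**Previous and related work.** Without preprocessing, the determinant and many related problems are as hard as matrix multiplication [6], [10]. Musco et al. [18] reduce triangle detection to the accurate computation of spectral sums. Andrews [3], building on Andrews and Forbes [4], shows that every nonzero polynomial vanishing on matrices of rank at most $r$ is as hard as multiplying matrices of size proportional to $r$. This is the closest antecedent of our second theorem. These results do not carry over to our setting. For example, $\operatorname{tr}(A^{-1}B)$ is as hard as inversion by [6], but has quadratic cost after preprocessing.

Winograd's inner product algorithm [23] is a classical example of a saving from separate preprocessing. The lower bounds we know that allow such preprocessing measure the information exchanged between the two sides [1], [2], [20]. They cannot exceed the size of the input, which here is $O(D^2)$ numbers. Later work on the two distances concerns their estimation [15] and their ratio [19]. We know of no earlier result relating their cost after preprocessing to $\omega$.

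Our use of Borel-fixed subspaces follows Landsberg and Michałek [14], and Lemma 4 uses a finiteness argument of Denef and van den Dries [11].

**Organization.** Section 2 fixes notation. Sections 3 and 4 treat exact and approximate distances, respectively, and Section 5 discusses what remains open. All proofs are in the Appendices.

## 2 DISTANCES BETWEEN APPROXIMATE COVARIANCE OPERATORS AND THEIR COST

### 2.1 Distances and divergences

Given frequencies $w_1,\dots,w_{D_0}\in\mathbb R^n$, the Fourier feature map is

$$\hat\Phi(x)=D_0^{-1/2}\big((\cos\langle w_j,x\rangle)_j;(\sin\langle w_j,x\rangle)_j\big)\in\mathbb R^D,\qquad D=2D_0 .$$

The approximate covariance operator $C_{\hat\Phi(\mathbf x)}$ of a data matrix $\mathbf x=[x_1,\dots,x_m]$ is the covariance matrix of the vectors $\hat\Phi(x_i)$. It belongs to the set $\mathcal C_D$ of positive semi-definite $D\times D$ matrices of trace at most $1$. Adding $\gamma I$, with $\gamma>0$, gives an element of the positive definite cone $\mathrm{Sym}^{++}(D)$. On this cone we have

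$$d_{\rm logE}(A,B)=\|\log A-\log B\|_F,\qquad d_{\rm aiE}(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F .$$

The first is the Log-Euclidean distance [5], which serves as the approximate Log-HS distance in [16].

For a real-analytic function $\varphi$ on $(0,\infty)$, put

$$F_\varphi(A,B)=\sum_{i=1}^D\varphi\big(\lambda_i(A^{-1}B)\big). \tag{1}$$

The choice $\varphi(x)=\log^2x$ gives $d_{\rm aiE}^2$, and $\varphi(x)=\log\frac{1+x}{2\sqrt x}$ gives the symmetric Stein divergence [21].

### 2.2 Uncoupled schemes

A *scheme* is an algorithm of the form

$$(A,B)\mapsto Q(f(A),g(B)),\qquad f(A),\,g(B)\in\mathbb R^a. \tag{2}$$

The *preprocessing* maps $f,g$ are not charged for. The *storage* is $a\ge1$, and the *cost* $s\geq1$ is the work done by the *query* $Q$. Thus $N$ images need $2N$ preprocessing steps and $N^2s$ further work. The admissible operations are specified in Sections 3 and 4.

### 2.3 Matrix multiplication

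The rank of a complex trilinear form is the least number of products of three linear forms that sum to it. Its border rank $\underline R$ is the least $r$ such that it is a limit of forms of rank at most $r$. Let $\langle n_1,n_2,n_3\rangle$ denote the form $\operatorname{tr}(ZXY)$, with $X$ of size $n_1\times n_2$ and $Y$ of size $n_2\times n_3$.

The exponent $\omega\in[2,3]$ is the infimum of those $\beta$ for which $D\times D$ matrices can be multiplied in $O(D^\beta)$ arithmetic operations. It is the same over $\mathbb R$ and $\mathbb C$. We use two standard facts. The first is Bini's inequality [7], [9, Ch. 15]:

$$(n_1n_2n_3)^{\omega/3}\le\underline R(\langle n_1,n_2,n_3\rangle). \tag{3}$$

The second is that a characteristic polynomial can be computed in $D^{\omega+o(1)}$ arithmetic operations and zero tests [13].

Our lower bounds are expressed through

$$\Lambda(k,a)=\max\left\{k^\omega\Big(1+\frac a{k^2}\Big)^{\omega/6-1},\ k^{\omega_*}\right\},\qquad \omega_*=2+\frac{6(\omega-2)}{12-\omega}. \tag{4}$$

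We have $2+\frac35(\omega-2)\le\omega_*\le\omega$. The function $\Lambda$ is nonincreasing in $a$. Changing $k$ or $a$ by a bounded factor changes $\Lambda$ by a bounded factor.

## 3 UNCOUPLING THE EXACT DISTANCE

An *exact scheme* for a function $F$ is a scheme (2) that equals $F$ on some nonempty open set of pairs, with $f$ and $g$ analytic. The query is a straight-line program. Each instruction applies a function to $\nu$ stored numbers or earlier results, and costs $\nu^2$. The function is arbitrary, provided that it is analytic near the values it receives.

An arithmetic operation, square root or logarithm thus costs at most $4$. Any analytic function of the coefficients of a characteristic polynomial costs $D^2$. Finite programs with comparisons, rounding and table look-ups are also covered, because the outcome of each such step is constant on a smaller open set.

**Key theoretical question I.** For which $\varphi$ does $F_\varphi$ have an exact scheme of near-quadratic cost?

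**Theorem 1.** *Let $\varphi$ be real-analytic on $(0,\infty)$. Then $F_\varphi$ has an exact scheme with storage $D^2$ and cost $D^{\omega+o(1)}$. Moreover, there are two cases.*

1. *If $\varphi\in\operatorname{span}\{1,x,1/x,\log x\}$, then $F_\varphi$ has an exact scheme with storage and cost $O(D^2)$.*
2. *Otherwise, every exact scheme for $F_\varphi$ with storage $a$ has cost*
$$s\ge c\,\Lambda(D,a),$$
*where $c>0$ is an absolute constant.*

**Implications of Theorem 1.** The first case contains the Kullback-Leibler and Jeffreys divergences between centered Gaussians. The second contains the affine-invariant distance and the Stein divergence. The bound also applies to the Bures-Wasserstein distance, whose only coupled term is $F_{\sqrt x}(A^{-1},B)$.

The open set is arbitrary, so the bound holds for well-conditioned matrices that are close together. It also holds when the inputs are restricted to regularized operators $C_{\hat\Phi(\mathbf x)}+\gamma I$ with $\gamma$ fixed (Appendix B).

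## 4 UNCOUPLING AN APPROXIMATE DISTANCE

We use the threshold formulation of distance estimation, as in [2]. Fix $\alpha\ge1$ and $\gamma,\tau>0$. Given $C,C'\in\mathcal C_D$, the task is to

$$\text{accept if } d\le\tau,\qquad\text{reject if } d>\alpha\tau,\qquad\text{where } d=d_{\rm aiE}(C+\gamma I,C'+\gamma I). \tag{5}$$

An estimate $\hat d$ with $\hat d\le d\le\alpha\hat d$ solves (5) with one comparison, and so does any strictly increasing function of $\hat d$.

In a *threshold scheme*, the query is a computation tree of depth at most $s$ that uses $+,-,\times,\div$ and sign tests. The preprocessing maps are computation trees of depth at most $\ell$. They may, in addition, take logarithms and extract the $i$-th real root of a polynomial of degree at most $\ell$. They can therefore compute spectral decompositions, matrix square roots and matrix logarithms. All three programs may contain arbitrary real constants, and they must be defined on all admissible inputs.

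A *randomized* threshold scheme is a probability distribution over such triples of programs. It must solve (5) with probability at least $2/3$ on every input pair.

We say that $d_{\rm aiE}$ is *uniformly $\alpha$-approximable with storage $a$ and cost $s$* if there is an $\ell$ such that a randomized threshold scheme with bounds $(\ell,a,s)$ exists for every $\gamma,\tau>0$. The schemes may depend on $\gamma$ and $\tau$ in any way, and $\ell$ may be arbitrarily large in terms of $D$. In this sense $d_{\rm logE}$ is uniformly $1$-approximable with storage and cost $O(D^2)$.

**Key theoretical question II.** Is $d_{\rm aiE}$ uniformly approximable within some constant factor at near-quadratic cost?

**Theorem 2.**

1. *For each fixed $\alpha>1$, $d_{\rm aiE}$ is uniformly $\alpha$-approximable, deterministically, with storage $D^2$ and cost $D^{\omega+o(1)}$.*
2. *If $d_{\rm aiE}$ is uniformly $\alpha$-approximable with storage $a$ and cost $s$, then*
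$$s\ge c\,\Lambda(D/\alpha^2,a),$$
*where $c>0$ is an absolute constant.*

**Implications of Theorem 2.** If $\omega>2$, then quadratic cost does not even allow the factor $\alpha=D^\delta$ for any $\delta<\frac12-\frac1{\omega_*}$. Some dependence on $\alpha$ is unavoidable. Comparing $\operatorname{tr}(A^{-1}B+B^{-1}A)-2D$ with $4\sinh^2(\tau/2)$ achieves $\alpha=\sqrt D$ at cost $O(D^2)$, since $u\mapsto4\sinh^2(\sqrt u/2)$ is increasing and superadditive.

Uniformity in $\gamma$ is also needed. For fixed $\gamma$ the condition numbers are bounded. Then $d_{\rm logE}$ is itself within a bounded factor of $d_{\rm aiE}$ [19], and stochastic trace estimators apply [22].

### Summary of the consequences for the affine-invariant distance

Substituting (4) into Theorems 1 and 2 gives the following.

**Corollary 3.** *With storage $D^{2+o(1)}$, the optimal cost for $d_{\rm aiE}$ is $D^{\omega+o(1)}$, both for exact computation and for uniform approximation within any fixed factor $\alpha>1$. With unlimited storage, the following are equivalent.*

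1. *$d_{\rm aiE}$ has exact schemes of cost $D^{2+o(1)}$.*
2. *$d_{\rm aiE}$ is uniformly $D^{o(1)}$-approximable with cost $D^{2+o(1)}$.*
3. *$\omega=2$.*

*More generally, cost $O(D^{2+\delta})$ in item 1 or 2 implies $\omega\le2+5\delta/3$.*

## 5 CONCLUSION, DISCUSSION, AND FUTURE WORK

Unless matrices can be multiplied in near-quadratic time, the computational advantage that [16] attributes to the Log-HS distance does not depend on the choice of formula. Neither preprocessing nor a constant loss of accuracy removes it. The condition on $\omega$ is necessary, by the upper bounds in Theorems 1 and 2.

Three questions remain open. With unlimited storage, we place the optimal exponent in $[\omega_*,\omega]$ but do not determine it. The proof of Theorem 2 lets $\gamma\to0$ without a rate, so it does not exclude a cost such as $D^2\operatorname{polylog}(1/\gamma)$. Finally, our schemes handle each pair by itself, and we prove nothing about algorithms that share query work among many pairs.

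## APPENDIX A
## PROOFS FOR MAIN MATHEMATICAL RESULTS

For an analytic function $F(A,B)$ and a base point, define the quadrilinear form

$$\Theta_F(A_1,A_2,B_1,B_2)=\partial_A^2\partial_B^2F\,[A_1,A_2,B_1,B_2].$$

Real forms are complexified. Our model example, on $k\times k$ matrices, is

$$T_k(A_1,A_2,B_1,B_2)=\operatorname{tr}(A_1B_1A_2B_2).$$

Let $\mathcal S(s,a)$ be the closure of the set of quadrilinear forms

$$E(A_1,A_2,B_1,B_2)+\sum_{i=1}^aR_i(A_1,A_2)\,S_i(B_1,B_2), \tag{6}$$

where $R_i,S_i$ are bilinear and $\underline R(E(\cdot,A_2,\cdot,\cdot))\le s$ for every $A_2$.

Membership in $\mathcal S(s,a)$ is preserved by scalar multiplication and by linear substitution in each argument. Both summands of (6) range over algebraic sets, so the forms (6) make up a constructible set. Hence $\mathcal S(s,a)$ is an algebraic set.

**Lemma 1.** *Let $F=Q(f(A),g(B))$ be given by an exact scheme, over $\mathbb R$ or $\mathbb C$, with storage $a$ and cost $s$. Then $\Theta_F\in\mathcal S(6s,2\min(a,s))$ at every point where the scheme is valid.*

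*Proof.* Discard the stored numbers that $Q$ does not read. At most $\min(a,s)$ remain on each side.

We first bound the rank of $\partial^3Q$ at a point, by the usual truncation argument (cf. [6], [9]). Let $v_1,v_2,\dots$ be the inputs and intermediate results of $Q$, viewed as functions of its inputs. Let $\mathcal P$ consist of the products $\partial v_l[x]\,\partial v_{l'}[y]$, where $(l,l')$ runs over ordered pairs of arguments of a common instruction. Then $|\mathcal P|\le s$.

By the chain rule and induction, every $\partial^2v_i[x,y]$ lies in the span of $\mathcal P$. By a second induction, every $\partial^3v_i[x,y,z]$ is a sum of terms in which an element of $\mathcal P$, evaluated at two of $x,y,z$, multiplies a linear form in the third. Collecting terms shows that $\partial^3Q$ has rank at most $3s$.

Now put $E=\partial^4Q[f'A_1,f'A_2,g'B_1,g'B_2]$. For fixed $A_2$, this is a limit of difference quotients of $\partial^3Q$, so its border rank is at most $6s$. Every other term in the chain rule for $\Theta_F$ has a factor $f_i''[A_1,A_2]$ or $g_i''[B_1,B_2]$. Grouping by these factors gives (6). $\square$

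The next lemma removes the stored numbers. We combine enough queries that their outputs outnumber the stored numbers, restrict to combinations in which the stored numbers cancel, and recover a full matrix product by symmetry.

**Lemma 2.** *If $T_k\in\mathcal S(s,a)$ and $1\le a\le s$, then $s\ge c_0\Lambda(k,a)$ for an absolute constant $c_0>0$.*

*Proof.* Let $p=\lceil2\sqrt a/k\rceil$. If $p>k$, then $s\ge a>k^4/4$ and we are done. Otherwise put $q=\lfloor k/p\rfloor$ and $n=pk$.

*Step 1: combining $p^2$ queries.* Let $X\in\mathbb C^{n\times q}$ have row blocks $X_1,\dots,X_p$ of size $k\times q$. Let $Y\in\mathbb C^{q\times n}$ have column blocks $Y_1,\dots,Y_p$ of size $q\times k$. Form $B_1$ by placing the $X_u$ side by side, and $B_2$ by stacking the $Y_v$. Pad both with zeros to size $k\times k$.

Let $A^{uv}$ have $I_q$ as its $(u,v)$ block and zeros elsewhere. Then $B_1A^{uv}B_2=X_uY_v$. For $Z\in\mathbb C^{n\times n}$ with $k\times k$ blocks $Z_{vu}$, we obtain

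$$\sum_{u,v=1}^pT_k(Z_{vu},A^{uv},B_1,B_2)=\operatorname{tr}(ZXY). \tag{7}$$

*Step 2: cancelling the stored numbers.* For a subspace $W\subset\mathbb C^{n\times n}$, let $\pi_W$ be the orthogonal projection onto it. Call $W$ *good* if $\operatorname{tr}(\pi_W(Z)XY)$ has border rank at most $p^2s$.

Write $T_k=\lim_j\big(E_j+\sum_iR_{ji}S_{ji}\big)$ as in (6). Choose a subspace $W_j$ of codimension exactly $a$ on which

$$\sum_{u,v}R_{ji}(Z_{vu},A^{uv})=0,\qquad 1\le i\le a.$$

Along a subsequence, $W_j$ converges to some $W$ in the Grassmannian. By (7),

$$\operatorname{tr}(\pi_W(Z)XY)=\lim_j\sum_{u,v}E_j\big((\pi_{W_j}Z)_{vu},A^{uv},B_1,B_2\big).$$

Each sum on the right has border rank at most $p^2s$. Hence $W$ is good.

*Step 3: moving $W$ to a coordinate subspace.* Limits of good subspaces are good. For invertible $G,H$, the subspace $GWH$ is good, since $\operatorname{tr}(GZHXY)=\operatorname{tr}(Z(HX)(YG))$. Thus the orbit closure of $W$ consists of good subspaces.

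Borel's fixed point theorem states that a connected solvable algebraic group acting on a nonempty projective variety has a fixed point [8, Thm. 10.4]. We may therefore assume that $GWH=W$ for all invertible upper triangular $G$ and lower triangular $H$.

Invariance under diagonal matrices shows that $W$ is spanned by matrix units $e_{ij}$. Invariance under triangular matrices shows that $e_{ij}\in W$ implies $e_{i'j'}\in W$ for $i'\le i$ and $j'\le j$. Put $n'=n-\lfloor\sqrt a\rfloor$. If $e_{n'n'}\notin W$, then at least $(\lfloor\sqrt a\rfloor+1)^2>a$ matrix units are missing from $W$, which is impossible. So $W$ contains the whole upper left $n'\times n'$ block, and

$$\underline R(\langle n',q,n'\rangle)\le p^2s.$$

*Step 4: the exponents.* We have $n'\ge pk/2$, $q\ge k/(2p)$ and $p^2\le5(1+a/k^2)$. By (3),

$$s\ge p^{-2}(pk^3/8)^{\omega/3}\ge\tfrac1{40}\,k^\omega(1+a/k^2)^{\omega/6-1}.$$

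Put $y=s/k^2$. Since $a\le s$, we get $y(1+y)^{1-\omega/6}\ge k^{\omega-2}/40$. This forces $y\ge1/80$, so $1+y\le81y$. Consequently $y^{2-\omega/6}\ge k^{\omega-2}/3240$, which gives $s\ge c_0k^{\omega_*}$. $\square$

The following lemma adapts the degeneration to products of minors in [3], [4].

**Lemma 3.** *Let $h$ be a nonzero polynomial on $\mathbb C^{b\times b}$ that vanishes on all matrices of rank at most $4k$. Suppose that $F(X,Y)=h(Y-X)$ satisfies $\Theta_F\in\mathcal S(s,a)$ at every point. Then $T_k\in\mathcal S(s,a)$.*

*Proof.* The vanishing condition and the condition on $\Theta_F$ are preserved by scalar multiples, by substitutions $Z\mapsto GZH$, and by limits of polynomials of bounded degree. Apply Borel's theorem to the orbit closure of the line through $h$. We may then assume that $h(GZH)=\chi(G,H)h(Z)$ for all invertible lower triangular $G$ and upper triangular $H$, where $\chi$ is a character.

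The character is trivial on unitriangular matrices. By the LDU decomposition, $h$ is therefore a Laurent monomial in the leading principal minors $\det_i$. After rescaling,

$$h=\prod_{i=1}^b{\det}_i^{\,e_i}.$$

The minors are distinct irreducible polynomials, so all $e_i\ge0$. Since $h$ vanishes at $\operatorname{diag}(I_{4k},0)$, some $e_i$ with $i>4k$ is positive.

Divide the first $4k$ coordinates into four blocks of size $k$. Let $-X$ have blocks $A_1,A_2$ in positions $(1,2),(3,4)$, and let $Y-I$ have blocks $B_1,B_2$ in positions $(2,3),(4,1)$. All other entries are zero. Then

$${\det}_i(Y-X)=\det(I_k-A_1B_1A_2\Pi_iB_2).$$

Here $\Pi_i=0$ for $i\le3k$, and otherwise $\Pi_i$ projects onto the first $\min(i-3k,k)$ coordinates. The part of $h(Y-X)$ that is linear in each of the four blocks is thus $-\operatorname{tr}(A_1B_1A_2\Pi B_2)$, where $\Pi=\sum_ie_i\Pi_i$ is invertible. Replacing $B_2$ by $-\Pi^{-1}B_2$ obtains $T_k$ from $\Theta_F$ at $(0,I)$ by linear substitutions. $\square$

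For Theorem 2 we must follow a program as its constants vary. Fix a free ultrafilter on $\mathbb N$. From now on, limits in $j$ are taken along it, and "for most $j$" means on a set belonging to it. Every bounded sequence then has a limit.

A sequence $(\psi_j)$ of complex-valued functions of a real vector $x$ is *regular at $x_0$* if, on a fixed neighborhood of $x_0$ and for most $j$,

$$\psi_j(x)=c_jH(x,\mu_j), \tag{8}$$

where $c_j>0$, $\mu_j\to0$ in some $\mathbb C^e$, and $H$ is holomorphic near $(x_0,0)$. Formula (8) also extends $\psi_j$ to a fixed complex neighborhood of $x_0$.

A bounded sequence of scalars can be absorbed into $H$ by writing it as its limit plus a new coordinate of $\mu_j$. It follows that arbitrary sequences of constants are regular, and that regularity is preserved by sums, products and complex conjugation. We call $(\psi_j)$ *null at $x_0$* if it vanishes on a fixed neighborhood of $x_0$ for most $j$.

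**Lemma 4.**

1. *If $(\psi_j)$ is regular and not null at $x_0$, then (8) can be chosen with $H(\cdot,0)\not\equiv0$.*
2. *Let $(\psi_j(x,y))$ be regular and not null at $(x_0,0)$, and let $t_j\to\infty$. Then there are $c_j>0$ such that*
$$\psi_j(x,z/t_j)/c_j\to h(x,z)\not\equiv0,$$
*uniformly for $x$ in a complex ball about $x_0$ and $z$ in any bounded complex set. The limit is holomorphic in $x$ and polynomial in $z$.*

*Proof.* Take $x_0=0$ and expand $H=\sum_\beta a_\beta(\mu)x^\beta$. Convergent power series form a Noetherian local ring. The ideal generated by the terms $a_\beta x^\beta$ is therefore generated by a minimal finite subfamily, indexed by $\beta\in J$. By Krull's intersection theorem, this ideal contains $H$. Thus

$$H=\sum_{\beta\in J}a_\beta(\mu)\,x^\beta u_\beta(x,\mu). \tag{9}$$

Comparing the terms in $x^\beta$ shows that $(1-u_\beta(0,\mu))a_\beta x^\beta$ lies in the ideal of the other generators. By minimality, $u_\beta(0,0)=1$.

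For part 1, divide the numbers $a_\beta(\mu_j)$ by their largest modulus, which is nonzero for most $j$. The quotients converge to numbers $b_\beta$, not all zero. Absorb the quotients into $H$. The new function $H(x,0)=\sum b_\beta x^\beta u_\beta(x,0)$ is nonzero, since its terms of lowest degree cannot cancel.

For part 2, apply (9) in the variables $(x,y)$, and normalize the numbers $a_{\beta\beta'}(\mu_j)t_j^{-|\beta'|}$ in the same way. The limit is $\sum b_{\beta\beta'}x^\beta z^{\beta'}u_{\beta\beta'}(x,0,0)$, which is nonzero for the same reason. $\square$

**Lemma 5.** *Consider a sequence of preprocessing programs, as in Section 4, that differ only in their constants. If their inputs are regular on an open set, then their outputs are regular at almost every point of it.*

*Proof.* We show by induction on the number of steps that, near almost every point and for most $j$, the programs follow one fixed path and compute regular values. Each step is local. Countably many neighborhoods suffice to cover an open set, so the exceptional sets remain of measure zero.

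Sums and products preserve regularity. By Lemma 4, at almost every $x_0$ a regular value is either null or has the form (8) with $H(x_0,0)\ne0$. In either case a real value has a fixed sign near $x_0$ for most $j$. In the second case its reciprocal $c_j^{-1}H^{-1}$ is regular. If the value is positive, so is its logarithm $\log c_j+\log H$.

It remains to treat roots. After sign tests and a division, the polynomial is monic of a fixed degree $d$. We claim that near almost every point it splits into linear factors with regular complex roots. We use induction on $d$.

Shift the variable $y$ to remove the term in $y^{d-1}$. At almost every $x_0$, the coefficient of $y^{d-i}$ is either null or equal to $c_{ij}H_i(x,\mu_j)$ with $H_i(x_0,0)\ne0$. If all these coefficients are null, the claim holds. Otherwise rescale $y$ by $\max_ic_{ij}^{1/i}$, taken over the coefficients that are not null, and absorb the bounded ratios.

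The result is a monic polynomial with coefficients holomorphic in $(x,\mu)$. At $(x_0,0)$ its roots sum to zero and are not all zero, so two of them differ. By Hensel's lemma it is a product of two monic polynomials of lower degree with holomorphic coefficients. The claim follows by induction.

Finally, sign tests on imaginary parts and on differences of real parts identify the real roots and their order. $\square$

***Proof of Theorem 1.*** For the general upper bound, store $A^{-1}$ and $B$, and compute the characteristic polynomial of $A^{-1}B$. The sum (1) is an analytic function of its $D$ coefficients, so one more instruction suffices. In case 1, $F_\varphi$ is a linear combination of $1$, $\operatorname{tr}(A^{-1}B)$, $\operatorname{tr}(AB^{-1})$ and $\log\det B-\log\det A$. It suffices to store each matrix, its inverse and its log-determinant.

Consider case 2. Composing $f$ with inversion gives an exact scheme for $F(A,B)=\operatorname{tr}\varphi(AB)$. By Lemma 1,

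$$\Theta_F\in\mathcal S(6s,2\min(a,s)) \tag{10}$$

on an open set of base points. The set on the right is algebraic, and $F$ is analytic on the connected set $\mathrm{Sym}^{++}(D)^2$. Hence (10) holds at every base point, in particular at $(I,xI)$ for every $x>0$.

Let $k=\lfloor D/4\rfloor$. We may assume $k\ge1$. Let $\mathbf a$ be the symmetric matrix with $k\times k$ blocks $A_1,A_2$ in positions $(1,2),(3,4)$, their transposes in the opposite positions, and zeros elsewhere. Define $\mathbf b$ in the same way, with $B_1,B_2$ in positions $(2,3),(4,1)$. We compute the part of

$$\operatorname{tr}\varphi\big(x(I+\mathbf a)(I+\mathbf b)\big)$$

that is linear in each of $A_1,A_2,B_1,B_2$.

First let $\varphi(y)=y^\nu$. A contributing term is a closed walk on the blocks $1,2,3,4$ that uses each of the four edges once. Such a walk goes around the cycle, so it alternates between $\mathbf a$ and $\mathbf b$. In the expansion of $((I+\mathbf a)(I+\mathbf b))^\nu$, the words $\mathbf{abab}$ and $\mathbf{baba}$ together occur

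$$\binom{\nu+2}4+\binom{\nu+1}4=\frac{\nu^4-\nu^2}{12}$$

times. The multilinear part of the trace of either word is $4T_k$. With $\vartheta=x\frac d{dx}$, the required part is therefore

$$\tfrac13\,(\vartheta^4-\vartheta^2)\varphi(x)\cdot T_k. \tag{11}$$

Both the required part and (11) depend only on the derivatives of $\varphi$ at $x$ up to order four, and do so linearly. So (11) is valid for all analytic $\varphi$.

The kernel of $\vartheta^4-\vartheta^2$ is exactly $\operatorname{span}\{1,\log x,x,1/x\}$. In case 2 we can thus choose $x$ so that the coefficient in (11) is nonzero. Then $T_k\in\mathcal S(6s,2\min(a,s))$, and Lemma 2 completes the proof. $\square$

***Proof of Theorem 2.*** *Upper bound.* Put $A=C+\gamma I$ and $B=C'+\gamma I$, and store $A^{-1}$ and $B$. Choose $\eta>0$ with $(1+\eta)^2+\eta^2\le\alpha^2$. Define levels $\theta_l=\eta\tau(1+\eta)^l/\sqrt D$ for $l\ge0$, up to the first that exceeds $\tau$. There are $O_\alpha(\log 2D)$ of them.

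Compute the characteristic polynomial of $A^{-1}B$. Its roots $\lambda_i$ are real, so Descartes' rule counts exactly those above or below any given constant, in $O(D^2)$ operations. Apply this to the constants $e^{\pm\theta_l}$. The counts determine the numbers $|\log\lambda_i|$ rounded down to a level, or to $0$ if they are below $\theta_0$. Accept if the squares of the rounded numbers sum to at most $\tau^2$.

The scheme accepts whenever $d\le\tau$. Conversely, if it accepts, then no number reaches the last level, so $d^2\le(1+\eta)^2\tau^2+\eta^2\tau^2\le\alpha^2\tau^2$.

*Lower bound.* Put $k=\lfloor D/(50\alpha^2)\rfloor$, $r=4k$ and $b=\lfloor D/2\rfloor$. We may assume $k\ge1$. Then $b\ge6\alpha^2r$.

*Step 1: near and far pairs.* For $X\in\mathbb R^{b\times b}$ let

$$U(X)=\begin{pmatrix}I&X\\0&I\end{pmatrix},\qquad M(X)=U(X)^TU(X),$$

with an extra diagonal entry $1$ if $D$ is odd. Congruence by $U(X)^{-1}$ takes the pair $(M(X),M(Y))$ to $(I,M(Y-X))$. The singular value decomposition of $Y-X$ then gives

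$$d^2_{\rm aiE}(M(X),M(Y))=8\sum_{i=1}^b\operatorname{arsinh}^2\big(\sigma_i(Y-X)/2\big). \tag{12}$$

For large $t$, set

$$\gamma=t^{-15},\qquad\tau=6\sqrt r\log t,\qquad C_t(X)=t^{-8}M(t^3X)-\gamma I.$$

For $X\in[-1,2]^{b\times b}$, the spectrum of $M(t^3X)$ lies in $[t^{-7},t^7]$, so $C_t(X)\in\mathcal C_D$.

Choose $X\in[0,1]^{b\times b}$ and $Z_1,Z_2\in[0,1]^{b\times r}$ independently and uniformly. Put

$$Z=Z_1Z_2^T,\qquad Y^{\rm near}=X+Z/t,\qquad Y^{\rm far}=X+(Z+I/t)/t.$$

Since $t^3(Y^{\rm near}-X)=t^2Z$, formula (12) gives $d^2\le(32+o(1))r\log^2t<\tau^2$ for the pair $(C_t(X),C_t(Y^{\rm near}))$.

The matrix $t^3(Y^{\rm far}-X)=t^2Z+tI$ acts as $tI$ on $\ker Z$. It therefore has at least $b-r$ singular values of size at least $t$. For the pair $(C_t(X),C_t(Y^{\rm far}))$ we get

$$d^2\ge8(b-r)\log^2t\ge40\alpha^2r\log^2t>\alpha^2\tau^2.$$

*Step 2: fixing the programs.* Let $t_j\to\infty$. By averaging, for each large $j$ there is a deterministic scheme whose decisions on the near and far pairs differ with probability at least $1/3$. The bounds $(\ell,a,s)$ allow only finitely many programs, apart from their constants. After passing to a subsequence, only the vector of constants $\xi_j$ depends on $j$.

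Let $f_j(X)$ and $g_j(X)$ be the numbers stored on input $C_{t_j}(X)$. By Lemma 5, they are regular at almost every $X_0\in[0,1]^{b\times b}$.

Represent each value in the query as a numerator and a denominator. The decision is then determined by the signs of finitely many polynomials $P(f_j(X),g_j(Y),\xi_j)$. Each is computed by at most $4s+1$ additions, subtractions and multiplications. In the sense of Section 3, it has cost at most $20s$.

*Step 3: some test detects low rank.* Fix a regular point $X_0$ and one of the polynomials $P$. The sequence $P(f_j(X),g_j(X+V),\xi_j)$ is regular at $(X,V)=(X_0,0)$. Unless it is null there, Lemma 4 gives a ball about $X_0$ on which

$$P\big(f_j(X),g_j(X+Z/t_j),\xi_j\big)/c_j\to h(X,Z)\not\equiv0, \tag{13}$$

uniformly for bounded $Z$. We claim that $h(X,Z_1Z_2^T)\equiv0$ for some $X_0$ and some $P$ that is not null there.

Suppose not. Then each analytic function $h(X,Z_1Z_2^T)$ is nonzero almost everywhere. By (13), the normalized values of $P$ on the near and far pairs both converge uniformly to it. A null test has the value zero on both pairs. Hence each regular $X_0$ has a neighborhood $O$ such that

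$$\Pr[X\in O\text{ and the two decisions differ}]\to0.$$

Finitely many such neighborhoods cover more than $9/10$ of the measure of the cube. This contradicts Step 2 and proves the claim.

*Step 4: conclusion.* Take $X_0$ and $P$ as in the claim. Choose a real point $X_1$ inside the ball such that $h_1=h(X_1,\cdot)\not\equiv0$. The polynomial identity $h_1(Z_1Z_2^T)=0$ also holds over $\mathbb C$, so $h_1$ vanishes on all complex matrices of rank at most $4k$. By (13),

$$P\big(f_j(X_1+X/t_j),\,g_j(X_1+Y/t_j),\,\xi_j\big)/c_j\to h_1(Y-X),$$

locally uniformly in complex $X,Y$.

Up to a scalar, each function on the left is an exact scheme with storage $a$ and cost at most $20s$. Lemma 1 and Cauchy's estimates show that $F(X,Y)=h_1(Y-X)$ satisfies $\Theta_F\in\mathcal S(120s,2\min(a,20s))$ everywhere. By Lemma 3, this set contains $T_k$. Lemma 2 now gives $120s\ge c_0\Lambda(k,2a)$, as required. $\square$

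## APPENDIX B
## RESTRICTION TO FOURIER FEATURES

Both lower bounds remain valid for schemes that need only be correct on the operators $C_{\hat\Phi(\mathbf x)}$ of [16]. We assume that the frequencies are drawn independently from a distribution with a density.

**The exact case.** Let $m\ge D^2$ and $z_j(x)=e^{i\langle w_j,x\rangle}$. Let $\Psi(x)$ list the real and imaginary parts of $z_j$, of $z_jz_l$ for $j\le l$, and of $z_j\bar z_l$ for $j<l$. Almost surely, these $2D_0^2+2D_0\le D^2$ functions and the constant $1$ are linearly independent.

The partial derivatives of $\Psi$, taken over all points, therefore span the target space. So the map $\mathbf x\mapsto\frac1m\sum_i\Psi(x_i)$ has full rank somewhere, and its image contains an open set.

Up to a linear isomorphism, $C_{\hat\Phi(\mathbf x)}$ consists of the centered averages of the listed products and the numbers $1-|\frac1m\sum_iz_j(x_i)|^2$. As a function of the average of $\Psi$, it is a submersion wherever the averages of all the $z_j$ are nonzero. Hence the matrices $C_{\hat\Phi(\mathbf x)}+\gamma I$ fill an open set, to which Theorem 1 applies.

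**The approximate case.** Let $n\ge D_0$, as in the convolutional experiments of [16]. The frequencies are then almost surely linearly independent. Carry out the proof of Theorem 2 with $D_0$ in place of $D$ and with $\gamma=t^{-30}$. Replace $C_t(X)$ by the operator $C_{\hat\Phi(\mathbf x)}$ of the $2D_0$ points $\pm x_l$, where

$$\langle w_i,x_l\rangle=t^{-11}U(t^3X)_{li}.$$

Along $t_j\to\infty$, the entries of this operator are regular in $X$. Taylor expansion gives

$$C_{\hat\Phi(\mathbf x)}=\big(0\oplus D_0^{-2}t^{-22}M(t^3X)\big)+O(t^{-32}).$$

The eigenvalues of the second block are at least $D_0^{-2}t^{-29}$. Thus $C_{\hat\Phi(\mathbf x)}+\gamma I$ is at affine-invariant distance $o(1)$ from $\gamma I\oplus D_0^{-2}t^{-22}M(t^3X)$. The near pair still has $d<\tau$, the far pair still has $d>\alpha\tau$, and Steps 2–4 are unchanged.
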